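\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\con}[1]{\mathsf{#1}}
\newcommand{\fin}{\operatorname{fin}}
\newcommand{\prof}{\operatorname{prof}}
\newcommand{\Fut}{\operatorname{Fut}}
\newcommand{\sel}{\operatorname{sel}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\is}{\operatorname{is}}

\title{The Metric Theory of Trees: A Decidability Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite and infinite trees form a metric space in which two trees are close if they agree down to a large depth.
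Coinductive and step-indexed arguments rest on this notion, but the usual first-order theories of trees cannot quantify over the depth of agreement.
We study the \emph{metric theory of trees}, which has constructors, a function giving the depth at which two trees first differ, and quantifiers over trees, depths and sets of depths.
Signatures have finitely many sorts and constructors, and nodes may carry data from any structure with a decidable theory.
We prove that the metric theory is decidable if and only if the signature satisfies a combinatorial condition, which we call being \emph{finite-state}.
In that case quantifiers over trees can be eliminated. In every other case true second-order arithmetic reduces to the theory.
All one-sorted signatures are finite-state, and so are arbitrary nestings of lists, streams and rose trees, but a five-sorted signature for lists of delayed values is not.
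We leave open whether the condition is itself decidable.
\end{abstract}

\section{Introduction}

Infinite trees are the values of codatatypes and of lazy data structures, and they arise whenever a recursive definition is unfolded.
Their first-order theory is decidable by the work of Maher \cite{maher88} and of Comon and Lescanne \cite{cl89}.
Djelloul, Dao and Fr\"uhwirth \cite{ddf08} added a predicate $\fin$ for finiteness.
Zaiser and Ong \cite{zo20} carried this \emph{extended theory of trees} over to sorts with finitely many constructors, and proposed it as a background theory for reasoning about (co)datatypes.

These theories speak about equality, whereas arguments about infinite trees usually proceed by approximation.
Write $x =_n y$ if the trees $x$ and $y$ agree at all depths less than $n$.
These relations describe the standard metric on trees \cite{an80,cou83}, and they are the equality of step-indexed semantics and guarded recursion \cite{am01,bmss12}.
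For each fixed $n$, the relation $=_n$ is already first-order definable. What is missing is the ability to quantify over $n$.
For instance, the function defined by a formula $\phi$ is contractive if
\[
\forall n,x,x',y,y'.\ \phi(x,y)\land\phi(x',y')\land x=_n x' \to y=_{n+1}y'.
\]
Continuity, closedness and density of definable objects are expressed similarly.
So is finiteness: when every sort has at least two constructors, the finite trees are the isolated points.

Quantifying over $n$ adds a great deal of expressive power. Consider the type
\begin{verbatim}
data tree = leaf | node(tree, tree)
\end{verbatim}
If $x$ has $w$ nodes at depth $n$, the trees $y=_n x$ fall into exactly $2^w$ classes modulo $=_{n+1}$.
A formula can therefore ask whether $w$ is $2$ or $4$, and from depth $2$ on, a tree can make this choice freely at each depth.
So a tree variable can store an arbitrary set of numbers.
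The theory thus contains B\"uchi's monadic theory S1S of $(\N,<)$, together with a pairing function $\con{node}$ on the objects that store the sets.
We show that it is nevertheless decidable, and that this depends on the signature.

To our knowledge, decidability of this theory has not been settled before for any signature with a branching recursive constructor.
If there are finitely many constructors, all of arity at most one, then trees are words and decidability follows directly from B\"uchi's theorem \cite{buchi62}.
Zhang, Sipma and Manna \cite{zsm06} decide term algebras with a size function, which measures one finite tree at a time.
Clouston and Gor\'e \cite{cg15} decide the propositional logic of step-indexing.
Two of our techniques have older relatives.
Our elimination step follows the pattern used for linear constraints in valued fields \cite{wei88}, where one substitutes the term closest to the unknown.
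Our undecidability proof ends with a grid construction of the kind used by Robinson, Elgot and Rabin, and Thomas for expansions of S1S \cite{rob58,er66,tho75}.
A different ``regular or undecidable'' dichotomy, for cardinality relations, is due to B\`es \cite{bes13}.

\paragraph{Contributions}
We work with finitely many sorts and constructors, over a data structure with a decidable theory, and we allow quantification over sets of depths.
Our main result (Theorem~\ref{thm-main}) is that the metric theory is decidable exactly for the \emph{finite-state} signatures, and that true second-order arithmetic reduces to it for all others.
The positive half comes from a procedure that eliminates tree quantifiers from arbitrary formulae (Theorem~\ref{thm-qe}).
We give sufficient conditions for being finite-state that cover all one-sorted signatures and many common nested types (Theorem~\ref{thm-sufficient}).
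We also give a signature that satisfies the assumptions of \cite{zo20} and is not finite-state (Example~\ref{ex-delay}).
For finite-state signatures there are two further results.
The first-order logic of the corresponding guarded recursive types in the topos of trees is decidable (Corollary~\ref{cor-topos}), and we determine when decidability survives replacing sets of depths by addition of depths (Theorem~\ref{thm-addition}).

\paragraph{Outline}
Section~\ref{sec-trees} defines the theory, and Section~\ref{sec-rel} relates it to (co)datatypes and guarded recursion.
Section~\ref{sec-sorts} introduces finite-state signatures.
Section~\ref{sec-qe} describes the elimination procedure, and Section~\ref{sec-limits} proves the converse.
Full proofs are in the appendix.
We write $\bar x$ for a tuple, $\N_\infty$ for $\N\cup\{\infty\}$, and set $\min\emptyset=\infty$.

\section{Trees and Their Distance}
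\label{sec-trees}

A \emph{signature} $\Sigma$ consists of a finite set $S$ of \emph{sorts}, a finite set $F$ of \emph{generators} (constructors), and a many-sorted structure $\mathcal D$ of \emph{data}.
Each generator has an arity
\[
\con g: D_{\con g}\times s_1\times\dots\times s_k\to s,
\]
where $D_{\con g}$ is a nonempty sort of $\mathcal D$ and $s_1,\dots,s_k,s\in S$.
We call $s_1,\dots,s_k$ its \emph{argument sorts}, and we call $\con g$ a \emph{constant} if $k=0$.
Every sort has at least one generator.
A \emph{label} of sort $s$ is a pair $(\con g,d)$ with $\con g$ a generator of $s$ and $d\in D_{\con g}$.
The signature is \emph{pure} if every $D_{\con g}$ is a singleton, in which case we omit the data.
An infinite supply of function symbols of bounded arity can be represented by means of data.
The signature is fixed throughout, and algorithms may use the finitely many numbers $|D_{\con g}|\in\N_\infty$.

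A \emph{tree} of sort $s$ is a finite or infinite ordered tree whose root has a label of sort $s$, and in which the children of each node have the argument sorts of its generator.
The root has depth $0$.
For trees $t,t'$ of the same sort, let $\delta(t,t')\in\N_\infty$ be the least depth of a position at which they have different labels.
Thus $\delta(t,t')=\infty$ means $t=t'$, and $2^{-\delta}$ is the usual metric.
We call $\delta$ itself the \emph{distance}, so a larger value means closer trees, and we write $t=_n t'$ for $\delta(t,t')\ge n$.
The ultrametric inequality reads
\begin{equation}\label{eq-ultra}
\delta(t,t'')\ge\min(\delta(t,t'),\delta(t',t'')),\quad\text{with equality if }\delta(t,t')\ne\delta(t',t'').
\end{equation}

Let $\mathcal N$ be the structure with the sorts $\N_\infty$ (\emph{depths}) and $\mathcal P(\N)$ (\emph{sets of depths}) and the relations $<$ and $\in$.
This is S1S with a harmless extra point.
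By B\"uchi's theorem \cite{buchi62}, its theory is decidable, and the sets of $\omega$-words definable in it are, effectively, the $\omega$-regular ones.
Here an $\omega$-word over a finite alphabet is coded by a tuple of sets.
The \emph{base} $\mathcal B$ is the disjoint union of $\mathcal D$ and $\mathcal N$.
Every base formula is effectively a Boolean combination of formulae about $\mathcal D$ and formulae about $\mathcal N$.
So the theory of $\mathcal B$ is decidable if that of $\mathcal D$ is.

\begin{definition}
The structure $\mathcal T$ extends $\mathcal B$ by the trees of each sort, the generators, and the functions $\delta$.
The \emph{metric theory of trees} over $\Sigma$ is the first-order theory of $\mathcal T$.
\end{definition}

\section{Relationship with (Co)Datatypes and Guarded Recursion}
\label{sec-rel}

Suppose that every sort has at least two labels, as in \cite{zo20}. Then
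\[
\fin(x)\ \leftrightarrow\ \exists n<\infty.\ \forall y.\ (y=_n x\to y=x).
\]
Indeed, a finite tree has no node at some depth $n$, and then no other tree agrees with it above that depth.
An infinite tree has a node at every depth, and the subtree there can be replaced by one with another root label.
Under this assumption the metric theory contains the extended theory of trees, so the translations of (co)datatype formulae in \cite[Section~3]{zo20} apply to it.
Components that should be compared exactly, and not approximately, can be placed in $\mathcal D$.

The theory also captures step-indexed reasoning.
In the topos of trees \cite{bmss12}, a signature determines guarded recursive types
\[
X_s\ \cong\ \sum_{\con g: D_{\con g}\times s_1\times\dots\times s_k\to s}\Delta D_{\con g}\times{\blacktriangleright}X_{s_1}\times\dots\times{\blacktriangleright}X_{s_k},
\]
where $\Delta$ forms constant objects.
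At stage $n\ge1$, the object $X_s$ consists of the trees of sort $s$ modulo $=_n$.
By the \emph{first-order logic} of these types we mean the formulae built from equations between constructor terms and from atomic formulae of $\mathcal D$, using the connectives, the modality $\rhd$ (``later''), and quantifiers over the $X_s$ and the data sorts.
Constructors are applied to undelayed arguments by means of $\mathrm{next}$.

\begin{theorem}\label{thm-topos}
Validity in the first-order logic of the types $X_s$ reduces to the metric theory of trees.
\end{theorem}
\begin{proof}
Represent each element of each stage by a tree, and write out the forcing relation of \cite{bmss12}.
Stage $n$ forces $t=t'$ iff $t=_n t'$, and data atoms do not depend on the stage.
The connectives $\bot,\land,\lor,\exists$ are evaluated at stage $n$.
The connectives $\to$ and $\forall$ are evaluated at all stages $1\le m\le n$, and $\rhd$ at all stages $1\le m<n$.
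Hence ``every stage forces $\phi$'' is a formula of the metric theory.
\end{proof}

\section{Analyzing the Sorts}
\label{sec-sorts}

The \emph{ball} $B(t,n)$ is the set of trees $t'=_n t$.
It is partitioned into \emph{subballs} $B(t',n+1)$.
Formulae can count subballs, so we need to understand what this reveals about $t$.

The \emph{census} $w_t(n)\in\N^S$ records how many nodes of each sort $t$ has at depth $n$.
It depends only on $B(t,n)$.
A vector $u\in\N^S$ \emph{occurs} if it is a census of some tree at some depth.
We write $e_s$ for the unit vector of the sort $s$.

View $u\in\N^S$ as a list of holes, $u_s$ of them of sort $s$.
A \emph{labelling} of $u$ gives every hole a label of its sort.
Its \emph{yield} is the vector that counts the argument sorts of all these labels, with multiplicity.
We write $u\to v$ if some labelling of $u$ has yield $v$.
Every $u$ has at least one and only finitely many successors.
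A \emph{run} is a sequence $u_0\to u_1\to\cdots$.
The subballs of $B(t,n)$ correspond bijectively to the labellings of $w_t(n)$, and the census of a subball is the yield.
Consequently, the infinite runs from $w_t(n)$ are exactly the sequences $w_{t'}(n),w_{t'}(n+1),\dots$ with $t'\in B(t,n)$.

\begin{definition}[types]
Let $M_0$ be a one-element set, and let $M_{K+1}$ be the set of functions from $M_K$ to $\{0,\dots,K+1\}$.
The \emph{$K$-type} $\chi_K(u)\in M_K$ is trivial for $K=0$, and
\[
\chi_{K+1}(u)(c)=\min\bigl(K+1,\ \#\{\text{labellings of $u$ whose yield has $K$-type $c$}\}\bigr).
\]
\end{definition}

We write $u\wedge h$ for the vector with entries $\min(u_s,h)$.

\begin{lemma}\label{lem-types}
For every $K$ the following hold.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $M_K$ has a computable commutative monoid structure for which $\chi_K$ is a computable homomorphism.
\item $\chi_{K+1}(u)$ effectively determines $\chi_K(u)$. Moreover, $\chi_{K+k}(u)$ determines the set of words $\chi_K(u_0)\cdots\chi_K(u_k)$ with $u=u_0\to\dots\to u_k$.
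\item There is an $h\ge1$ such that $\chi_K(u)$ depends only on $u\wedge h$.
\item For each $c\in M_K$, the relation $\chi_K(w_x(n))=c$ is definable without set variables.
\item The set of $K$-types of occurring vectors is computable.
\end{enumerate}
\end{lemma}

A type looks a bounded number of levels ahead. A quantifier over a ball looks arbitrarily far ahead, which leads to the central definition.

\begin{definition}[finite-state signature]
The \emph{$K$-profile} of a tree $t$ and the \emph{$K$-future} of a vector $u$ are
\begin{align*}
\prof_K(t)&=\chi_K(w_t(0))\,\chi_K(w_t(1))\cdots\ \in M_K^\omega,\\
\Fut_K(u)&=\{\chi_K(u_0)\,\chi_K(u_1)\cdots\mid u=u_0\to u_1\to\cdots\}\ \subseteq M_K^\omega.
\end{align*}
The signature is \emph{finite-state} if, for every $K$, the occurring vectors have only finitely many different $K$-futures.
\end{definition}

By K\"onig's lemma every future is \emph{closed}: it contains each $\omega$-word all of whose finite prefixes are prefixes of its members.
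The definition does not ask for any effectiveness, which comes for free.

\begin{theorem}\label{thm-regular}
Let $\Sigma$ be finite-state.
Given $K$ and $m$, one can compute an $L\ge\max(K,m)$ and $\omega$-regular languages $\Lambda_c$, for $c\in M_L$, such that $\Fut_K(u)=\Lambda_{\chi_L(u)}$ for every occurring $u$.
\end{theorem}
\begin{proof}[Proof idea]
Use the $L$-types as the states of an automaton.
Its correctness can be tested, and the test succeeds for all large $L$.
The details are in Appendix~\ref{app-sorts}.
\end{proof}

Say that $s$ \emph{uses} $s'$ if $s'$ is an argument sort of a generator of $s$.
A sort is \emph{recursive} if it lies on a cycle of this relation.
It is \emph{narrow} if its entry in the occurring vectors is bounded.
It is \emph{uniform} if all its non-constant generators have the same \emph{set} of argument sorts.

\begin{theorem}\label{thm-sufficient}
Each of the following conditions implies that $\Sigma$ is finite-state.
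\begin{enumerate}[noitemsep]
\item Every recursive sort is uniform or narrow.
\item Every sort has at least two labels, and no sort has both finite and infinite trees.
\end{enumerate}
In particular, every one-sorted signature is finite-state.
\end{theorem}
\begin{proof}[Proof idea]
Under the first condition, two occurring vectors that agree up to suitable thresholds can imitate each other's steps forever.
Under the second, all sufficiently large occurring vectors have one and the same type, and keep it.
See Appendix~\ref{app-sorts}.
\end{proof}

\begin{example}
Natural numbers, lists, streams, rose trees and binary trees with elements at the inner nodes consist of uniform sorts, whatever their element sorts are.
So any nesting of these and of non-recursive sums and records is finite-state.
This includes the running example of \cite[Figure~2]{zo20}.
\end{example}

\begin{example}\label{ex-delay}
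The following pure signature is not finite-state.
\begin{verbatim}
data list  = nil | cons(delay, list)
data delay = later(delay) | now(outer)
data outer = none2 | some2(inner)
data inner = none1 | some1(ord)
data ord   = lt | eq | gt
\end{verbatim}
We claim that $u_{\mathit{outer}}\ge k$ iff there is a run $u\to v\to v'$ such that $v'$ has exactly $3^k$ labellings.
The sort $\mathit{ord}$ has three generators and every other sort has two.
So such a $v'$ equals $k\,e_{\mathit{ord}}$, and then $k\le v_{\mathit{inner}}\le u_{\mathit{outer}}$.
Conversely, fill $k$ holes of sort $\mathit{outer}$ with $\con{some2}(\con{some1}(\cdot))$, all $\mathit{delay}$ holes with $\con{now}(\con{none2})$, and the remaining holes with constants.

The type $\chi_{10}(v')$ tells us whether $v'$ has exactly $3$ or exactly $9$ labellings.
By Lemma~\ref{lem-types}(b), $\chi_{12}(u)$ therefore tells us whether $u_{\mathit{outer}}=1$.
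The vector $N e_{\mathit{delay}}$ occurs for every $N$, in a list of $N$ infinite delays.
Along a run from this vector, the $\mathit{outer}$ entry can be $1$ at $N$ different steps but not at more.
Hence the sets $\Fut_{12}(Ne_{\mathit{delay}})$ are pairwise distinct.
Note that $\mathit{delay}$ is the only sort violating condition~1 of Theorem~\ref{thm-sufficient}.
\end{example}

\section{Simplification Procedure for the Metric Theory of Trees}
\label{sec-qe}

We first describe the output of the procedure.
Assume that each data sort has a constant symbol, which serves as a default value.
This is no restriction for decidability: one can instead use fresh variables, leave them free during the procedure, and quantify them at the end.
Choosing one generator for each sort then determines a \emph{default tree} of each sort.

Let $\is_{\con g}(t)$ say that the root of $t$ has generator $\con g$.
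If it does, $\val_{\con g}(t)$ is the datum at the root and the \emph{selector} $\sel_{\con g,i}(t)$ is the $i$-th child.
If it does not, both return the default.
A \emph{path term} $x{\cdot}\sigma$ is a tree variable $x$ followed by a possibly empty sequence $\sigma$ of selectors.

\begin{definition}
The \emph{flat observables} are the expressions $\is_{\con g}(a)$, $\val_{\con g}(a)$, $\delta(a,b)$ and $\prof_K(a)$, where $a,b$ are path terms.
A \emph{flat formula} is a base formula in which flat observables have been substituted for some free variables (propositional ones in the case of $\is_{\con g}$).
\end{definition}

A flat formula has no quantifiers over trees. It inspects finitely many subtrees of its free variables, through their root labels, distances and profiles.

\begin{example}
Over the generators $\con{leaf}$ and $\con{node}$, consider $\exists z.\ \delta(z,x)=n\land\delta(z,y)=n$ for finite $n$.
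We need $x=_n y$, and a subball of $B(x,n)$ that contains neither $x$ nor $y$.
So the formula is equivalent to
\[
(\delta(x,y)>n\land w_x(n)\ge1)\ \lor\ (\delta(x,y)=n\land w_x(n)\ge2).
\]
Both conditions on $w_x(n)$ can be read off the $n$-th letter of $\prof_3(x)$.
\end{example}

\begin{theorem}\label{thm-qe}
Let $\Sigma$ be finite-state.
There is an algorithm that turns every formula of the metric theory into an equivalent flat formula with no new free variables.
In particular, it turns sentences into base sentences.
The same holds if the base is expanded by arbitrary relations.
\end{theorem}
\begin{proof}[Proof idea]
We unfold a quantified tree variable until no selector is applied to a bound variable. This leaves a block $\exists\bar z$.
Every distance that involves the block is then expressed by distances $\delta(z_j,r_j)$, where $z_j$ belongs to the block and does not occur in $r_j$.
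This needs cyclic terms: the distance from $z$ to $\con{node}(z,y)$, for example, equals the distance from $z$ to the solution of $t=\con{node}(t,y)$.

Next we split on which of these distances is largest, say $\delta(z,r)=n$.
If $n=\infty$, we substitute $r$ for $z$.
Otherwise all the other distances can be computed from $r$ and $n$.
It remains to say that $B(r,n)$ contains a tree with a given profile outside finitely many given subballs, which Theorem~\ref{thm-regular} allows us to do.
No selector is ever applied to a variable of the block, so the block shrinks in each round.
The full proof is in Appendix~\ref{app-qe}.
\end{proof}

\begin{corollary}\label{cor-topos}
If $\Sigma$ is finite-state and $\mathcal D$ has a decidable theory, then the metric theory is decidable, and so is validity in the first-order logic of the guarded recursive types $X_s$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm-qe} and~\ref{thm-topos} with the decidability of the base.
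\end{proof}

\paragraph{Time complexity}
No elementary algorithm is possible, since the ordinary theory of trees is already non-elementary \cite{vor96}, as is S1S.
We make no claim about the running time of the procedure.

\section{The Limits of Decidability}
\label{sec-limits}

We now show that being finite-state is also necessary.

\begin{theorem}\label{thm-function}
If $\Sigma$ is not finite-state, then $\mathcal T$ defines a function $f:\N\to\N$ such that $f(n)-n$ is nonnegative, nondecreasing and unbounded.
\end{theorem}
\begin{proof}[Proof idea]
For a suitable constant $p$, compare the futures that occur at depth $n$ with those that occur at depth $n+p$.
Let $f(n)-n$ be the greatest length up to which the two collections look alike.
It is finite because new futures keep appearing.
It is nondecreasing because each depth is obtained from the previous one by the same recurrence.
It is unbounded by a pumping argument, whose period $p$ does not depend on the length under consideration.
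See Appendix~\ref{app-limits}.
\end{proof}

\begin{theorem}[dichotomy]\label{thm-main}
Let $\Sigma$ be a signature whose data structure has a decidable theory. The following are equivalent.
\begin{enumerate}[noitemsep]
\item $\Sigma$ is finite-state.
\item The metric theory of trees over $\Sigma$ is decidable.
\item Every relation on depths and sets of depths that is definable in $\mathcal T$ without parameters is definable in $\mathcal N$.
\end{enumerate}
If these conditions fail, true second-order arithmetic is many-one reducible to the metric theory.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm-qe} and the properties of the base noted in Section~\ref{sec-trees}, (1) implies (2) and (3).
If (1) fails, take $f$ from Theorem~\ref{thm-function}.
True second-order arithmetic reduces to the theory of $(\mathcal N,f)$ by Lemma~\ref{lem-grid}.
So (2) fails. Since the theory of $\mathcal N$ is decidable, $f$ is not definable in $\mathcal N$, and (3) fails too.
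\end{proof}

\begin{example}
The metric theory of the signature in Example~\ref{ex-delay} is undecidable, although its extended theory is decidable by \cite{zo20}.
This remains true without set variables.
Given $X\subseteq\N$, take the infinite list whose $i$-th entry is $\con{now}(\con{none2})$ if $i\in X$ and an infinite delay otherwise.
It has an $\mathit{outer}$ node at depth $i+2$ iff $i\in X$, and this property is definable.
So quantifiers over lists can replace quantifiers over sets.
\end{example}

Sets of depths together with addition always yield second-order arithmetic.
One may, however, trade the former for the latter.
The \emph{additive metric theory} has addition on depths and no set variables.

\begin{theorem}\label{thm-addition}
Let $\Sigma$ be finite-state and let $\mathcal D$ have a decidable theory.
If for every $K$ the trees have only countably many $K$-profiles, the additive metric theory is decidable.
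Otherwise true second-order arithmetic reduces to it.
\end{theorem}
\begin{proof}[Proof idea]
The $K$-profiles form a closed $\omega$-regular language.
Such a language either can be parametrized by tuples of numbers or encodes all sets of numbers.
See Appendix~\ref{app-limits}.
\end{proof}

\begin{example}
For a pure one-sorted signature, the additive metric theory is decidable iff there is no constant or there is no generator of arity at least two.
In these two cases $w_t(n)$ is monotone in $n$, so all profiles are eventually constant by Lemma~\ref{lem-types}(c).
Given both a constant and a generator of arity $k\ge2$, the census can move freely between $k$ and $2k$.
These have different numbers of labellings, so there are uncountably many $K$-profiles for large $K$.

Data can restore decidability.
Take a single label $\con{leaf}$ and a binary generator $\con{node}$ that carries an integer.
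Every nonzero census has one labelling with yield zero and infinitely many with nonzero yield.
By induction on $K$, all nonzero censuses have the same $K$-type.
So the additive metric theory of these trees, with Presburger arithmetic on the data, is decidable.
\end{example}

\section{Conclusion}

Adding the metric to the theory of trees makes step-indexed and topological statements expressible.
For finite-state signatures, which include all one-sorted ones, such statements reduce to S1S and the theory of the data.
For all other signatures the theory is at least as hard as second-order arithmetic.
We do not know whether it is decidable if a given pure signature is finite-state; Theorem~\ref{thm-sufficient} provides only sufficient conditions.
It would also be worthwhile to try the metric theory as a background theory for constrained Horn clauses, the use proposed in \cite{zo20} for the extended theory, since it can state invariants about how much of an output has been determined.

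\appendix

\section{Proofs for Section~\ref{sec-sorts}}
\label{app-sorts}

For a homomorphism $\eta$ from $\N^S$ to a commutative monoid, put
\[
H^\eta_n(s)=\{\eta(w_t(n))\mid t\text{ is a tree of sort }s\},\qquad H^\eta_n=(H^\eta_n(s))_{s\in S}.
\]
The census of a tree at depth $n+1$ is the sum of the censuses of its children at depth $n$, and the children can be chosen independently. Hence
\begin{equation}\label{eq-rec}
H^\eta_{n+1}(s)=\bigcup_{\con g: D_{\con g}\times s_1\times\dots\times s_k\to s}H^\eta_n(s_1)\cdots H^\eta_n(s_k).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem-types}]
(a) Give $M_{K+1}$ the truncated convolution product
\[
(d\cdot d')(c)=\min\Bigl(K+1,\sum_{c_1c_2=c}d(c_1)\,d'(c_2)\Bigr).
\]
Truncation at $K+1$ is compatible with sums and products in $\N_\infty$ (where $0\cdot\infty=0$), so this is a commutative monoid.
A labelling of $u+v$ is a pair of labellings of $u$ and of $v$, and the yields add.
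By induction, $\chi_{K+1}$ is a homomorphism. Its values on the $e_s$ can be read off the signature.

(b) Let $\pi_0:M_1\to M_0$ be the unique map. For $K\ge1$, define $\pi_K:M_{K+1}\to M_K$ by
\[
\pi_K(d)(c)=\min\Bigl(K,\sum_{\pi_{K-1}(c')=c}d(c')\Bigr).
\]
By induction, $\chi_K=\pi_K\circ\chi_{K+1}$.
The support of $\chi_{j+1}(u)$ is the set of $j$-types of successors of $u$. The second claim follows by induction on $k$.

(c) The case $K=0$ is trivial. Suppose $h$ works for $K$.
By (a), it suffices to show that $\chi_{K+1}(Ne_s)$ is eventually constant in $N$, for each $s$.
The \emph{pattern} of a labelling of $Ne_s$ records how often each generator is used, truncated at $h$.
It determines the yield truncated at $h$, and hence the $K$-type of the yield.
For $N\ge h|F|$, every pattern that arises has an entry equal to $h$.
Appending a fixed label with the corresponding generator preserves the pattern and is injective.
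So the number of labellings with a given pattern is nondecreasing for $N\ge h|F|$.
The entries of $\chi_{K+1}(Ne_s)$ are then nondecreasing and bounded.

(d) For $j\le K+1$, we have $\chi_{K+1}(w_x(n))(c)\ge j$ iff there are $y_1,\dots,y_j=_n x$, pairwise inequivalent modulo $=_{n+1}$, with $\chi_K(w_{y_i}(n+1))=c$ for all $i$. Now use induction on $K$.

(e) Iterate \eqref{eq-rec} for $\eta=\chi_K$ until the tuple $H^\eta_n$ repeats.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-regular}]
For $L\ge\max(K,m)$, form the graph whose vertices are the $L$-types of occurring vectors, with an edge from $\chi_L(u)$ to $\chi_L(v)$ whenever $u$ occurs and $u\to v$.
It can be computed from the occurring $(L+1)$-types.
Let $\Lambda_c$ consist of the infinite paths from $c$, projected letterwise to $M_K$, and let it be empty if $c$ is not a vertex.
These languages are $\omega$-regular, and $\Fut_K(u)\subseteq\Lambda_{\chi_L(u)}$ for occurring $u$.
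Consider the condition
\begin{equation}\label{eq-test}
\Lambda_{\chi_L(u)}=\bigcup_{u\to v}\{\chi_K(u)\,\beta\mid\beta\in\Lambda_{\chi_L(v)}\}\qquad\text{for all occurring }u.
\end{equation}
The equation depends only on $\chi_{L+1}(u)$.
So \eqref{eq-test} is a computable finite list of equalities between $\omega$-regular languages, and it can be decided.
If it holds, then for any word in $\Lambda_{\chi_L(u)}$ we can build a matching run from $u$ one step at a time, so $\Fut_K(u)=\Lambda_{\chi_L(u)}$.
The algorithm searches for an $L$ that satisfies \eqref{eq-test}.

It remains to show that the search ends.
Finitely many distinct closed sets are distinguished by their prefixes of some common length.
By Lemma~\ref{lem-types}(b), for large $L$ the type $\chi_L(u)$ of an occurring vector therefore determines $\Fut_K(u)$.
For such an $L$ we show by induction on $i$, for all occurring $u$, that every prefix of length $i$ of a word in $\Lambda_{\chi_L(u)}$ is a prefix of a word in $\Fut_K(u)$.
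The first edge of the underlying path comes from some step $u'\to v'$, where $u'$ occurs and $\chi_L(u')=\chi_L(u)$.
By the induction hypothesis for $v'$, the prefix extends to a word in $\Fut_K(u')=\Fut_K(u)$.
Since futures are closed, $\Lambda_{\chi_L(u)}=\Fut_K(u)$, and this implies \eqref{eq-test}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-sufficient}]
Fix $K$.

\emph{Condition 1.}
Take $h$ from Lemma~\ref{lem-types}(c), and enlarge it so that $u_s<h$ for all narrow $s$ and all occurring $u$.
Let $\rho(s)$ be the number of sorts reachable from $s$ by the relation ``uses'', including $s$, and put $h_s=h|F|^{\rho(s)}$.
If $s$ uses $s'$, then $h_{s'}\le h_s$. If moreover $s$ is not recursive, then $h_{s'}\le h_s/|F|$.

Write $u\approx u'$ if $\min(u_s,h_s)=\min(u'_s,h_s)$ for all $s$.
This equivalence has finite index, respects addition and preserves $K$-types.
We show that if $u\approx u'$ both occur and $u\to v$, then $u'\to v'$ for some $v'\approx v$.
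It follows that $\Fut_K(u)=\Fut_K(u')$, which proves the claim.

Since $\approx$ respects addition, we can treat the holes of each sort $s$ separately.
If $u_s=u'_s$, copy the given labelling.
Otherwise $u_s,u'_s\ge h_s$. Then $s$ is not narrow, and one of two cases applies.
\begin{itemize}
\item \emph{The sort $s$ is not recursive.}
Let $m=h_s/|F|$, and suppose the given labelling uses each generator $\con g$ of $s$ exactly $c_{\con g}$ times.
Some $\con g_0$ has $c_{\con g_0}\ge m$.
Use each $\con g$ exactly $\min(c_{\con g},m)$ times, which takes at most $h_s$ holes, and fill the other holes with $\con g_0$.
The two labellings use each generator equally often up to the threshold $m$, and $m\ge h_{s'}$ for every $s'$ that $s$ uses. So the yields are equivalent.
\item \emph{The sort $s$ is uniform.}
Suppose that $j$ of its holes received non-constant generators.
If $j<h_s$, then some hole received a constant. Copy the $j$ non-constant labels and fill the other holes with that constant, which gives the same yield.
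If $j\ge h_s$, give every hole a non-constant generator.
Both yields then have at least $h_s$ nodes of each sort that $s$ uses, and no others.
\end{itemize}
The only sort of a one-sorted signature is uniform, so this covers the last sentence of the theorem.

\emph{Condition 2.}
Call a sort \emph{immortal} if it has no finite trees, and let $\iota(u)$ be the number of immortal holes of $u$.
Every generator of an immortal sort has an immortal argument sort, so $\iota$ is nondecreasing along runs.
A vector with $\iota(u)\ge K$ has at least $2^K\ge K$ labellings, and all their yields again satisfy $\iota\ge K$.
By induction on $j\le K$, all such vectors have the same $j$-type. So they share one $K$-future, consisting of a single constant word.

It remains to see that only finitely many vectors with $\iota(u)<K$ occur.
A sort that is not immortal has no infinite trees, so no sort repeats along a branch of any of its trees.
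Hence for $n\ge|S|$, every node at depth $n$ has an immortal ancestor at depth $n-|S|$.
If $\iota(w_t(n))<K$, there are fewer than $K$ such ancestors, which bounds $w_t(n)$.
Only finitely many vectors occur at depths less than $|S|$.
\end{proof}

\section{Proofs for Section~\ref{sec-qe}}
\label{app-qe}

A \emph{scheme} is a finite rooted directed graph, possibly cyclic, all of whose nodes are reachable from the root.
Each node is either a \emph{leaf}, carrying a path term, or an \emph{inner node}.
An inner node carries a generator and a data variable or data constant, and has an ordered list of successors of the appropriate sorts.
Constant generators count as inner nodes.
Under a valuation, a scheme denotes the tree obtained by unfolding it and inserting the values of the leaves.
Constructor terms with variables as data, and default trees, are schemes.

We write $r_q$ for the subscheme of $r$ rooted at the node $q$.
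The scheme $r[r'/z]$ has $r'$ in place of every leaf that carries the variable $z$.
If the root of $r$ is an inner node, $\mu z.r$ is obtained by redirecting to the root all edges into such leaves.
We use two immediate inequalities:
\begin{align}
\delta(t,t')&\le|\sigma|+\delta(t{\cdot}\sigma,\,t'{\cdot}\sigma),\label{eq-sel}\\
\delta(r,\,r[r'/z])&\ge\ell+\delta(z,r')\quad\text{if every path from the root of $r$ to a leaf $z$ has length}\ge\ell.\label{eq-contr}
\end{align}
The first also holds when defaults are returned, because trees with the same root label either both have the selected child or both lack it.

\emph{Observables} are defined like flat observables, except that $\delta$ and $\prof_K$ may be applied to arbitrary schemes.
A \emph{reduced formula} is a base formula with observables substituted for free variables, such that no data variable occurring in an observable is bound.
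An observable is \emph{expressible} by others if it is a function of them and of its data variables, and we can compute a base formula defining that function.
It can then be replaced by them in any reduced formula.
Note that minima and the addition of a fixed number are definable in $\mathcal N$.

\begin{lemma}\label{lem-prof}
The observable $\prof_K(r)$ is expressible by the $K$-profiles of the leaves of $r$.
\end{lemma}
\begin{proof}
Put $\alpha_q=\prof_K(r_q)$.
For an inner node $q$ of sort $s$ with successors $q_1,\dots,q_k$, Lemma~\ref{lem-types}(a) gives
\[
\alpha_q(0)=\chi_K(e_s),\qquad\alpha_q(i+1)=\alpha_{q_1}(i)\cdots\alpha_{q_k}(i),
\]
where the product is taken in $M_K$.
These conditions are definable in $\mathcal N$. By induction on $i$, they determine all $\alpha_q$ from those at the leaves.
\end{proof}

\begin{lemma}\label{lem-dist}
Let $r,r'$ be schemes, $a$ a path term and $z$ a variable.
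\begin{enumerate}[label=(\alph*),noitemsep]
\item $\delta(r,r')$ is expressible by distances between a leaf of one of the two schemes and a subscheme of the other.
\item If the root of $r$ is an inner node, then $\delta(z,r)=\delta(z,\mu z.r)$.
\item If $\sigma$ is the sequence of selectors along a shortest path in $r$ from the root to a leaf $z$, then
\[
\delta(a,r)=\min\bigl(\delta(a,\,r[a{\cdot}\sigma/z]),\ |\sigma|+\delta(z,\,a{\cdot}\sigma)\bigr).
\]
\item $\delta(a,r)$ is expressible by flat observables in the tree variables of $a$ and $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Start from the pair of roots. From a pair of inner nodes with the same generator, pass to the pairs of corresponding successors.
Let $(q,q')$ be a pair that is reached in this way, first after $\ell$ steps.
If $q$ or $q'$ is a leaf, let the pair contribute $\ell+\delta(r_q,r'_{q'})$.
If both are inner nodes, let it contribute $\ell$ when their generators or data differ, and $\infty$ otherwise.
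By \eqref{eq-sel}, every contribution is at least $\delta(r,r')$.
If $\delta(r,r')$ is finite, follow the path to a shallowest difference.
It either meets a pair containing a leaf or ends in a pair of inner nodes with different labels.
That pair contributes at most $\delta(r,r')$.
So $\delta(r,r')$ is the minimum of the finitely many contributions.

(b) Let $t$ be the value of $\mu z.r$. Then $t$ is also the value of $r[\mu z.r/z]$, so \eqref{eq-contr} gives $\delta(r,t)\ge1+\delta(z,t)$.
If $\delta(z,t)$ is finite, the equality case of \eqref{eq-ultra} gives $\delta(z,r)=\delta(z,t)$.
Otherwise $z$, $t$ and $r$ all have the same value.

(c) Put $r'=r[a{\cdot}\sigma/z]$ and $m=|\sigma|+\delta(z,a{\cdot}\sigma)$.
By \eqref{eq-contr}, $r=_m r'$, so $\min(\delta(a,r),m)=\min(\delta(a,r'),m)$.
By \eqref{eq-sel} and $r{\cdot}\sigma=z$, we have $\delta(a,r)\le m$.

(d) For each node $q$ of $r$, let $\sigma_q$ be the sequence of selectors along a shortest path to $q$, and put $a_q=a{\cdot}\sigma_q$.
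If $q$ is a leaf carrying $b$, let $\varepsilon_q=\delta(a_q,b)$.
If $q$ carries $(\con g,d)$ and has successors $q_1,\dots,q_k$, let
\[
\varepsilon_q=\delta\bigl(a_q,\con g(d,a_{q_1},\dots,a_{q_k})\bigr)=
\begin{cases}
1+\min_i\delta(\sel_{\con g,i}(a_q),a_{q_i})&\text{if }\is_{\con g}(a_q)\land\val_{\con g}(a_q)=d,\\
0&\text{otherwise.}
\end{cases}
\]
It suffices to prove $\delta(a,r)=\min_q(|\sigma_q|+\varepsilon_q)$.
Fix a finite $n$ and put $n_q=n-|\sigma_q|$, reading $=_j$ as true for $j\le0$.
Since the paths are shortest, $n_{q_i}\ge n_q-1$.

If $a=_n r$, then \eqref{eq-sel} gives $a_q=_{n_q}r_q$ for all $q$.
For inner $q$ it follows that $r_q=_{n_q}\con g(d,a_{q_1},\dots,a_{q_k})$. So $\varepsilon_q\ge n_q$ for all $q$.

Conversely, suppose $\varepsilon_q\ge n_q$ for all $q$.
We show by induction on $j$ that $a_q=_j r_q$ whenever $j\le n_q$.
For a leaf this is the assumption.
For an inner node, the induction hypothesis gives $a_{q_i}=_{j-1}r_{q_i}$, so $a_q=_j\con g(d,a_{q_1},\dots,a_{q_k})=_j r_q$.
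At the root we obtain $a=_n r$.
\end{proof}

By Lemma~\ref{lem-prof} and parts (a) and (d) of Lemma~\ref{lem-dist}, every reduced formula can be \emph{flattened}, that is, turned into an equivalent flat formula with no new free variables.
From now on, let $\Sigma$ be finite-state.

\begin{lemma}\label{lem-ext}
Let $r,b_1,\dots,b_m$ be schemes that have the sort of $z$ and do not contain $z$.
For a finite depth $n$ and a word $\alpha\in M_K^\omega$, the condition
\[
\exists z.\ z=_n r\ \land\ \bigwedge_{j}\lnot(z=_{n+1}b_j)\ \land\ \prof_K(z)=\alpha
\]
is effectively equivalent to a reduced formula $\mathrm{Ext}(n,\alpha)$ whose observables are distances and profiles of $r,b_1,\dots,b_m$.
\end{lemma}
\begin{proof}
Take $L\ge\max(K,m)$ and the languages $\Lambda_c$ from Theorem~\ref{thm-regular}.
For $c\in M_L$, let $\nu_c$ be the number of classes modulo $=_{n+1}$ among those $b_j$ that satisfy $b_j=_n r$ and $\prof_L(b_j)(n+1)=c$.
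This counts the forbidden subballs of $B(r,n)$ whose census has $L$-type $c$.
Let $\mathrm{Ext}(n,\alpha)$ say that $\alpha$ agrees with $\prof_K(r)$ at the positions $0,\dots,n$, and that for some $c\in M_L$,
\[
\nu_c<\bigl(\prof_{L+1}(r)(n)\bigr)(c)\qquad\text{and}\qquad\alpha(n+1)\,\alpha(n+2)\cdots\in\Lambda_c.
\]
This can be written as a reduced formula.
Since $\nu_c\le m<L+1$, the truncation in the $(L+1)$-type does not affect the inequality.
It therefore says exactly that some subball of $L$-type $c$ is not forbidden.
The $K$-profiles of the trees in such a subball are exactly the words that agree with $\prof_K(r)$ up to position $n$ and continue with a word of $\Lambda_c$.
\end{proof}

A tree variable is \emph{bare} in a reduced formula if no selector, $\is_{\con g}$ or $\val_{\con g}$ is applied to it.

\begin{lemma}\label{lem-block}
If the tree variables $\bar z$ are bare in the reduced formula $\psi$, then $\exists\bar z.\,\psi$ is effectively equivalent to a reduced formula with no new free variables.
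\end{lemma}
\begin{proof}
We use induction on the length of $\bar z$, whose members we call \emph{block variables}. The empty block needs no work.

\emph{Step 1: isolating the block variables.}
By Lemmas~\ref{lem-prof} and~\ref{lem-types}(b), we may assume that the only profiles containing block variables have the form $\prof_K(z')$, for a block variable $z'$ and one common $K$.
By Lemma~\ref{lem-dist}(a), we may assume that every distance has the form $\delta(a,r)$ for a path term $a$.

If $a$ is not a block variable, it contains none.
We then apply Lemma~\ref{lem-dist}(c) once for each block variable in $r$.
This leaves a distance without block variables, and distances $\delta(z',a{\cdot}\sigma)$ with $z'$ in the block.
If $a$ is a block variable that occurs in $r$, then either $r$ is the leaf $a$ and the distance is $\infty$, or Lemma~\ref{lem-dist}(b) removes $a$ from $r$.

The block variables are still bare, and the distances containing them now have the form
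\[
d_j=\delta(z_j,r_j)\quad(j\in J),\qquad z_j\text{ a block variable that does not occur in }r_j.
\]
We may assume $J\ne\emptyset$, by adding the distance from a block variable to a default tree.

\emph{Step 2: choosing the largest distance.}
Split the formula into a disjunction according to which $d_j$ is maximal.
Consider the disjunct for $j_0$, and write $z=z_{j_0}$ and $r=r_{j_0}$.
Suppressing the observables that do not contain $z$, we have to eliminate the quantifier from
\begin{equation}\label{eq-pivot}
\exists z.\ \theta\bigl((d_j)_{j\in J},\prof_K(z)\bigr)\land\bigwedge_{j\in J}d_j\le d_{j_0}.
\end{equation}
The case $d_{j_0}=\infty$ means $z=r$. It is covered by the reduced formula obtained by substituting $r$ for $z$.

\emph{Step 3: the case of a finite distance $n$.}
Let $J_1$ be the set of $j$ for which $z_j$ is $z$ or $r_j$ is the leaf $z$.
For these, $d_j=\delta(z,b_j)$ with a scheme $b_j$ that does not contain $z$. Note that $j_0\in J_1$ and $b_{j_0}=r$.
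For $j\in J_2=J\setminus J_1$, the variable $z$ can occur in $d_j$ only below the root of $r_j$. Define
\[
d_j^*=\min(n,\delta(r,b_j))\quad(j\in J_1),\qquad d_j^*=\delta(z_j,\,r_j[r/z])\quad(j\in J_2).
\]
These expressions do not contain $z$. Suppose that $z=_n r$.
For $j\in J_1$, we have $\min(n,d_j)=d_j^*$ by \eqref{eq-ultra}.
For $j\in J_2$, we have $r_j=_{n+1}r_j[r/z]$ by \eqref{eq-contr}, and so $\min(n+1,d_j)=\min(n+1,d_j^*)$.

It follows that the statement ``$d_{j_0}=n$ and $d_j\le n$ for all $j$'' is equivalent to
\[
z=_n r\ \land\ \bigwedge_{j\in J_1}\lnot(z=_{n+1}b_j)\ \land\ \bigwedge_{j\in J_2}d_j^*\le n,
\]
and that it implies $d_j=d_j^*$ for all $j$.
By Lemma~\ref{lem-ext}, the finite case of \eqref{eq-pivot} is therefore equivalent to
\[
\exists n<\infty.\ \exists\alpha.\ \theta\bigl((d_j^*)_{j\in J},\alpha\bigr)\land\bigwedge_{j\in J_2}d_j^*\le n\land\mathrm{Ext}(n,\alpha).
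\]
This is a reduced formula, because $n$ and $\alpha$ occur in no observable.

In both cases $z$ has disappeared and the other block variables are still bare. So the induction hypothesis applies to each disjunct.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-qe}]
We may assume that all data arguments of generators are variables, and that tree equations are written as $\delta(t,t')=\infty$.
Atomic formulae are then reduced and can be flattened.
Flat observables contain no base variables, so flat formulae are closed under Boolean connectives and base quantifiers.

It remains to treat $\exists z.\,\psi$ for a tree variable $z$ and a flat formula $\psi$.
Choose $\ell\ge1$ greater than the length of every sequence of selectors applied to $z$.
There are finitely many ways to choose the generators of a tree at the depths less than $\ell$.
Hence $\exists z.\,\psi$ is a finite disjunction of formulae
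\[
\exists\bar d.\ \exists\bar z.\ \psi[\tau(\bar d,\bar z)/z],
\]
where $\tau$ is a constructor term with fresh data variables $\bar d$, and with fresh tree variables $\bar z$ at depth $\ell$.

Each path term $z{\cdot}\sigma$ of $\psi$ evaluates to a subterm of $\tau$ at a depth less than $\ell$, or to a default tree.
In either case it is a scheme whose root is an inner node.
So $\is_{\con g}(z{\cdot}\sigma)$ becomes a truth value, and $\val_{\con g}(z{\cdot}\sigma)$ becomes a data variable or constant.
We obtain a reduced formula in which $\bar z$ is bare.
Eliminate $\exists\bar z$ by Lemma~\ref{lem-block}, flatten the result, and then apply the base quantifiers $\exists\bar d$.

Every flat observable contains a tree variable, so a flat sentence is a base sentence.
The argument never inspects the base formulae it is given, so it also applies to expansions of the base.
\end{proof}

\section{Proofs for Section~\ref{sec-limits}}
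\label{app-limits}

The point of the first lemma is that $p$ does not depend on $h$.

\begin{lemma}\label{lem-period}
There is a $p\ge1$ such that, for every $h\ge1$ and every sort $s_0$, the sets
\[
T_n=\{w_t(n)\wedge h\mid t\text{ is a tree of sort }s_0\}
\]
satisfy $T_n=T_{n+p}$ for all sufficiently large $n$.
\end{lemma}
\begin{proof}
Let $q=(2^{|S|})!$ and $p=q\cdot|S|!$.
For $U\subseteq S$, let $Z_i(U)$ be the set of sorts that have a tree whose nodes at depth $i$, if any, all have sorts in $U$.
A sort lies in $Z_{i+1}(U)$ iff it has a generator with all argument sorts in $Z_i(U)$.
The sequence is thus obtained by iterating a map on the subsets of $S$, so
\begin{equation}\label{eq-Z}
Z_i(U)=Z_{i+q}(U)\qquad\text{for }i\ge q.
\end{equation}

We prove $T_n\subseteq T_{n+p}$ for $n\ge q+qh|S|^2$.
This suffices, since increasing chains of subsets of a finite set stabilize.
Let $u=w_t(n)$. If $u=0$, then $w_t(n+p)=0$ too.
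Otherwise, put $U=\{s\mid u_s\ge h\}$ and mark $\min(u_s,h)$ nodes of each sort $s$ at depth $n$.
All unmarked nodes at depth $n$ have sorts in $U$.

The \emph{spine} consists of the marked nodes and their ancestors.
The number of spine nodes at depth $i\le n$ is nondecreasing in $i$ and lies between $1$ and $h|S|$.
So it is constant on some interval $[a,a+q|S|]$ with $a+q|S|\le n-q$.
Within that interval the spine consists of disjoint paths without branching.
On each of them, two of the nodes at the depths $a,a+q,\dots,a+q|S|$ have the same sort.
They are $qj$ apart for some $1\le j\le|S|$, and $qj$ divides $p$.
Insert $p/(qj)$ further copies of the context between these two nodes.
After doing this on every path, each marked node has moved to depth $n+p$, and none has been duplicated.

A \emph{side tree} of $t$ is a subtree whose root has depth at most $n$, is not on the spine, and has its parent on the spine.
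If its root has depth $n-i$, its sort lies in $Z_i(U)$.
In the new tree, each copy of it starts $i+kq$ levels above depth $n+p$, for some $k\ge0$.
If $k>0$, the side tree starts no deeper than $a+q|S|$ in $t$, and hence $i\ge q$.
By \eqref{eq-Z}, we can replace each copy by a tree of the same sort that contributes only sorts from $U$ to depth $n+p$.
The resulting census at depth $n+p$ has exactly $u_s$ nodes of each sort $s\notin U$, and at least $h$ nodes of each sort in $U$.
So $u\wedge h\in T_{n+p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-function}]
Fix $K$ such that the occurring vectors have infinitely many $K$-futures, and take $p$ from Lemma~\ref{lem-period}.
Let $P_k(u)$ be the set of prefixes of length $k$ of the words in $\Fut_K(u)$.
The runs from $u+v$ are the sums of a run from $u$ and a run from $v$.
So $P_k$ is a homomorphism into the monoid of subsets of $M_K^k$ under the letterwise product.
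Let $E(n,k)$ be the statement
\[
H^{P_k}_n=H^{P_k}_{n+p}.
\]
Clearly $E(n,0)$ holds, and $E(n,k+1)$ implies $E(n,k)$. There are three further properties.
\begin{enumerate}
\item \emph{$E(n,k)$ implies $E(n+1,k)$.} This follows from \eqref{eq-rec}.
\item \emph{For each $k$, $E(n,k)$ holds for all large $n$.}
By Lemma~\ref{lem-types}(b) and (c), $P_k(u)$ depends only on $u\wedge h$ for some $h$. Now apply Lemma~\ref{lem-period}.
\item \emph{For each $n$, $E(n,k)$ fails for some $k$.}
Otherwise, by property~1, $E(n',k)$ holds for all $n'\ge n$ and all $k$.
Only finitely many vectors occur at the depths $n'$ and $n'+p$.
Their futures are closed, so some $P_k$ distinguishes any two of them that have different futures.
By $E(n',k)$, every future that occurs at depth $n'+p$ then occurs at depth $n'$.
Hence every future occurs at a depth less than $n+p$, and there are only finitely many futures, a contradiction.
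\end{enumerate}
So $f(n)=n+\max\{k\mid E(n,k)\}$ is well defined, and $f(n)-n$ is nonnegative, nondecreasing and unbounded.

It remains to define $f$. For finite $m\ge n$, the inclusion $P_{m-n}(w_x(n))\subseteq P_{m-n}(w_y(n+p))$ is equivalent to
\[
\forall x'=_n x.\ \exists y'=_{n+p}y.\ \forall i.\ \bigl(n\le i<m\to\chi_K(w_{x'}(i))=\chi_K(w_{y'}(i+p))\bigr).
\]
As $p$ is a constant, this is a formula in $x,y,n,m$ by Lemma~\ref{lem-types}(d). The reverse inclusion is similar.
Now $E(n,m-n)$ says that in each sort, for every $x$ there is a $y$, and for every $y$ there is an $x$, such that both inclusions hold.
Finally, $f(n)$ is the greatest $m$ with this property.
\end{proof}

Undecidability for expansions of S1S by such functions is classical \cite{rob58,er66,tho75}.
We include a proof of the form we need.

\begin{lemma}\label{lem-grid}
If $f(n)-n$ is nonnegative, nondecreasing and unbounded, then true second-order arithmetic is many-one reducible to the theory of $(\mathcal N,f)$.
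\end{lemma}
\begin{proof}
The function $f$ is strictly increasing. Let $n_0$ be least with $f(n_0)>n_0$.
The \emph{rows} $[f^j(n_0),f^{j+1}(n_0))$ partition $[n_0,\infty)$. Their sizes are unbounded, and $f$ maps each row injectively into the next.
A \emph{head} is a number $\ge n_0$ that is not of the form $f(m)$ with $m\ge n_0$, and its \emph{column} is its orbit under $f$.
The columns also partition $[n_0,\infty)$.
Each column meets every row at most once, and all but finitely many rows exactly once.
So there are infinitely many heads, and they are ordered like $\N$.
Using set quantifiers for the orbits, we can define ``lies in the same row as'' and ``lies in the column of''.

Two sets $X,Y$ code a binary relation on heads: $a$ is related to $b$ if some row meets the column of $a$ in a point of $X$ and the column of $b$ in a point of $Y$.
Every relation has a code.
To obtain one, assign to each of its pairs a separate row that meets both columns, and put the two intersection points into $X$ and $Y$, respectively.

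We can therefore quantify over all sets of heads and all binary relations on heads.
Addition is definable by bijections between intervals.
From addition and sets one defines divisibility, then $a(a+1)$ as a least common multiple, and then multiplication.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-addition}]
The $K$-profiles of the trees of sort $s$ form the language $\Fut_K(e_s)$.
It is closed, and it is effectively $\omega$-regular by Theorem~\ref{thm-regular}.
So it is the set of words labelling infinite paths from the initial state of a computable deterministic partial automaton, all of whose states are reachable.

\emph{Case 1.} For some $K$ and $s$, some state has two outgoing transitions within its strongly connected component.
Then $\Fut_K(e_s)$ contains $\gamma\{\beta_0,\beta_1\}^\omega$, for a finite word $\gamma$ and distinct finite words $\beta_0,\beta_1$ of the same length $\ell$.
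In particular it is uncountable.
Pick $j$ with $\beta_0(j)\ne\beta_1(j)$.
By Lemma~\ref{lem-types}(d), the relation
\[
\prof_K(x)(|\gamma|+\ell i+j)=\beta_1(j)
\]
between $x$ and $i$ is definable with addition. As $x$ varies, it defines every subset of $\N$.
Addition and set quantifiers give second-order arithmetic, as in Lemma~\ref{lem-grid}.

\emph{Case 2.} In all these automata, every component that contains a transition is a simple cycle.
Given $K$, let $p_K$ be a common multiple of the cycle lengths, over all sorts.
A profile $\alpha$ satisfies $\alpha(i)=\alpha(i+p_K)$ unless its path changes component at one of the steps $i,\dots,i+p_K$.
So we can compute a number $b_K$ such that all $K$-profiles belong to the countable class
\[
C_K=\{\alpha\in M_K^\omega\mid\alpha(i)\ne\alpha(i+p_K)\text{ for at most $b_K$ positions }i\}.
\]

Run the procedure of Appendix~\ref{app-qe} over the base with addition, letting the variables for $K$-profiles range over $C_K$ and treating the tests $\alpha(n+1)\alpha(n+2)\cdots\in\Lambda_c$ as atomic.
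Every step remains correct.
Indeed, word quantifiers are introduced only when one profile is expressed by others and in Step~3 of Lemma~\ref{lem-block}, and in both places the witnesses are profiles of trees.

A word in $C_K$ is coded by a tuple of numbers of fixed length, giving its first $p_K$ letters, its exceptional positions $i$, and the letters $\alpha(i+p_K)$ there.
The statements ``this tuple is a code'', ``the coded word has the letter $c$ at position $i$'' and ``its suffix from position $n+1$ lies in $\Lambda_c$'' are S1S formulae whose free variables are all numbers.
By B\"uchi's theorem, such a formula depends only on the order of its arguments and, in an effectively ultimately periodic way, on the least argument and the gaps between consecutive ones.
It is therefore effectively equivalent to a Presburger formula.
So every sentence reduces to a sentence about the disjoint union of $\mathcal D$ and $(\N_\infty,<,+)$, whose theory is decidable.
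\end{proof}

\end{document}
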